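# A short proof that the packing bound dominates the Barnes and Isermann bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Letchford and Amaral (2001) showed that, for the Pallet Loading Problem with integer data, the bound from the set packing relaxation is at least as strong as the Barnes and Isermann bounds. They also showed that it can be strictly stronger than both, even after perfect partition reduction. We give a simpler proof of this theorem. The main step is a single formula which turns a dual solution of Isermann's linear program into a dual solution of the packing relaxation. Strict dominance is certified by nine unit squares. The only result assumed is linear programming duality.

*Keywords:* Pallet loading; Upper bounds; Linear programming duality

## 1. Introduction

An instance of the Pallet Loading Problem (PLP) consists of positive integers $L\ge W\ge a\ge b$. One asks how many $a\times b$ boxes fit without overlap on an $L\times W$ pallet, when each box may take either orientation parallel to the pallet edges.

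Letchford and Amaral (2001) compared the standard upper bounds for this problem. Their main result (Theorems 2, 5 and 6 of their paper) is that the *packing bound* dominates the bounds of Barnes (1979) and Isermann (1987), sometimes strictly. The difficult part is the comparison with the Isermann bound, and theirs is the only earlier proof of it that we know. It uses the integrality theorem for consecutive-ones matrices to write every row and column of a fractional packing as a convex combination of one-dimensional patterns. The coefficients are then assembled into a solution of Isermann's program, which is checked constraint by constraint. For strict dominance, they report the values of the bounds on an example, without certificates.

Here we go in the opposite direction, from Isermann's dual to the dual of the packing relaxation. No decomposition or integrality theorem is then needed: we write down a weight for each unit square, and the sums to be checked telescope.

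The ingredients have a history. Letchford and Amaral already put weights on squares to handle the Barnes bound, and we keep their argument for that part. Friedrich (2026) uses such weights as a computer-assisted certificate for a large instance. Our weights are increments of the knapsack functions studied by Gilmore and Gomory (1966). Reading dynamic programming values as dual solutions is a standard idea (Wolsey, 1977; de Lima et al., 2022). For related one-dimensional relaxations of orthogonal packing, see Fekete and Schepers (2004) and Belov et al. (2009). Our contribution is to use these ideas to remove the difficult part of the dominance proof.

Section 2 defines the bounds and Section 3 contains the whole proof. Section 4 gives two extensions, on which the proof does not depend. Section 5 concludes.

## 2. Known upper bounding procedures

### 2.1. The Barnes bound

For $c\in\{a,b\}$, put $l=L\bmod c$, $w=W\bmod c$ and

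$$n_c=(LW-lw)/c+\max\{0,\;l+w-c\}.$$

The *Barnes bound* is $\min\{\lfloor n_a/b\rfloor,\lfloor n_b/a\rfloor\}$. (The usual two-case formula for $n_c$ agrees with this one, since $lw-c(l+w-c)=(c-l)(c-w)$.)

### 2.2. Feasible partitions

For an integer $t\ge0$, let $F(t)$ be the set of pairs $(i,j)$ of non-negative integers with $ai+bj\le t$. These are the *feasible partitions* of $t$. *Perfect partition reduction* replaces $L$ by $\max\{ai+bj:(i,j)\in F(L)\}$, and does the same to $W$.

### 2.3. The packing bound

Divide the pallet $[0,L]\times[0,W]$ into unit *squares*, writing $(r,s)$ for $[r-1,r]\times[s-1,s]$. A *position* is a rectangle in the pallet of the form

$$[p,p+a]\times[q,q+b]\quad\text{(horizontal)}\qquad\text{or}\qquad[p,p+b]\times[q,q+a]\quad\text{(vertical)},$$

with $p,q$ integers. The packing LP has a variable $X_B\ge0$ for each position $B$. It maximizes $\sum_BX_B$, subject to the condition that, for each square, the variables of the positions containing it sum to at most 1. If $z_P$ is its optimal value, the *packing bound* is $\lfloor z_P\rfloor$.

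A *cover* is a choice of weights $\mu_{rs}\ge0$ on the squares such that every position $B$ has total weight $\mu(B)\ge1$. Covers are the dual solutions of the packing LP. For any cover and any optimal $X$,

$$z_P=\sum_BX_B\le\sum_BX_B\,\mu(B)\le\sum_{r,s}\mu_{rs}.\tag{1}$$

### 2.4. The Isermann bound

Isermann's LP has variables $x_{ij}\ge0$ for $(i,j)\in F(L)$ and $y_{fg}\ge0$ for $(f,g)\in F(W)$. With all sums taken over these sets, it reads:

$$\text{Maximize}\quad\sum(i/b)\,x_{ij}+\sum(f/b)\,y_{fg}$$

subject to

$$\sum x_{ij}\le W,\qquad\sum y_{fg}\le L,\tag{2}$$

$$a\sum i\,x_{ij}-b\sum g\,y_{fg}=0,\qquad b\sum j\,x_{ij}-a\sum f\,y_{fg}=0.\tag{3}$$

If $z_I$ is its optimal value, the *Isermann bound* is $\lfloor z_I\rfloor$.

## 3. Dominance relations

By (1), each comparison only requires a cover of the right total weight. We begin with the Barnes bound.

**Theorem 1.** *For every instance, the packing bound is at most the Barnes bound.*

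**Proof.** Mark the squares with $r+s\equiv1\pmod a$. Every $a\times1$ strip of squares, in either direction, has exactly one mark. A position consists of $b$ such strips, so putting weight $1/b$ on each marked square gives a cover.

Let $l=L\bmod a$ and $w=W\bmod a$. Outside the corner $[0,l]\times[0,w]$, the pallet splits into $(LW-lw)/a$ such strips. Inside the corner, the marked squares are those with $r+s=a+1$, and there are $\max\{0,l+w-a\}$ of them. Hence there are $n_a$ marks, and $z_P\le n_a/b$. Exchanging $a$ and $b$ gives $z_P\le n_b/a$. □

This is the argument of Letchford and Amaral, with the count included and the residue changed from 0 to 1. The change is needed: on $(6,6,4,1)$, residue 0 gives nine marks, whereas $n_a=8$.

We now come to the main step.

**Theorem 2.** *For every instance, $z_P\le z_I$. Hence the packing bound is at most the Isermann bound.*

**Proof.** Isermann's LP is feasible (take all variables zero) and bounded (by (2)). By LP duality, there are multipliers $u,v\ge0$ for (2) and real multipliers $\alpha,\beta$ for (3) such that $Wu+Lv=z_I$ and

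$$\begin{aligned}(1/b-a\alpha)\,i-b\beta\,j&\le u&&\text{for all }(i,j)\in F(L),\\(1/b+a\beta)\,f+b\alpha\,g&\le v&&\text{for all }(f,g)\in F(W).\end{aligned}$$

Let $\varphi(t)$ and $\psi(t)$ be the maxima of these two left-hand sides, respectively, over $F(t)$. Both functions are non-decreasing and vanish at 0, and $\varphi(L)\le u$, $\psi(W)\le v$. Adding a piece of length $a$ or $b$ to an optimal partition of $t$ shows that

$$\begin{aligned}\varphi(t+a)-\varphi(t)&\ge1/b-a\alpha,&\qquad\varphi(t+b)-\varphi(t)&\ge-b\beta,\\\psi(t+a)-\psi(t)&\ge1/b+a\beta,&\qquad\psi(t+b)-\psi(t)&\ge b\alpha.\end{aligned}$$

Give square $(r,s)$ the non-negative weight

$$\mu_{rs}=\varphi(r)-\varphi(r-1)+\psi(s)-\psi(s-1).\tag{4}$$

Sums of (4) over rectangles telescope. A horizontal position has weight

$$b\,[\varphi(p+a)-\varphi(p)]+a\,[\psi(q+b)-\psi(q)]\ge(1-ab\alpha)+ab\alpha=1,$$

and a vertical position has weight

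$$a\,[\varphi(p+b)-\varphi(p)]+b\,[\psi(q+a)-\psi(q)]\ge-ab\beta+(1+ab\beta)=1.$$

So $\mu$ is a cover. Its total weight is $W\varphi(L)+L\psi(W)\le Wu+Lv=z_I$, and (1) applies. □

A single example completes the proof of the Letchford–Amaral theorem.

**Theorem 3.** *For every instance, the packing bound is at most the smaller of the Barnes and Isermann bounds. The inequality is strict for some instance that is unchanged by perfect partition reduction.*

**Proof.** The inequality follows from Theorems 1 and 2. For strictness, take $(L,W,a,b)=(15,15,5,4)$, which is unchanged by the reduction because $15=3\cdot5$.

- The packing bound is at most 9. Every position contains one of the nine squares with $r,s\in\{4,8,12\}$, so unit weights on these squares form a cover.
- The Barnes bound is 11, since $n_a=45$ and $n_b=56$.
- The Isermann bound is at least 10. Set $x_{1,2}=y_{1,2}=10$ and $x_{2,1}=y_{2,1}=5$, with all other variables zero. Both sums in (2) equal 15, all four terms in (3) equal 100, and the objective value is $20/4+20/4=10$. □

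## 4. Two extensions

### 4.1. The size of the gap

The example above is modelled on the instance $(200,200,20,19)$, which Letchford and Amaral use to illustrate a different point. It is the first member of a family in which the gap grows without limit.

**Theorem 4.** *Let $k\ge3$ be an integer, $a=k+2$, $b=k+1$ and $L=W=ka$. This instance is unchanged by perfect partition reduction, and its Barnes and Isermann bounds both exceed its packing bound by at least $\lfloor k^2/(2k+3)\rfloor$.*

**Proof.** No reduction occurs because $a$ divides $L$. As $L=b^2-1$, there are $k^2$ squares with both coordinates divisible by $b$. Every position contains one, so $z_P\le k^2$.

Next, $n_a=L^2/a$ and $n_b=(L^2-1)/b$. The Barnes bound is therefore $\lfloor(L^2-1)/(ab)\rfloor=k^2+k-1$, and $k-1\ge k^2/(2k+3)$.

Finally, set $x_{k,0}=y_{k,0}=Lb/(a+b)$ and $x_{0,k}=y_{0,k}=La/(a+b)$, with all other variables zero. This satisfies (2) and (3), and its objective value is $2kL/(a+b)=k^2+k^2/(2k+3)$. □

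### 4.2. Equivalent and relaxed instances

An instance $I^*=(L^*,W^*,a^*,b^*)$ is a *relaxation* of $I=(L,W,a,b)$ if $F(L)\subseteq F^*(L^*)$ and $F(W)\subseteq F^*(W^*)$, where $F^*$ is defined using $a^*$ and $b^*$. For example, the result of perfect partition reduction is a relaxation.

It is well known that passing to a relaxation cannot lower the optimum of the PLP; see Section 2.4 of Letchford and Amaral (2001), and compare Theorem 6 of Fekete and Schepers (2004). Knapsack functions give a short proof of the same fact for the packing LP.

**Theorem 5.** *If $I^*$ is a relaxation of $I$, both with integer data, then $z_P(I)\le z_P(I^*)$. Hence the packing bound of $I$ is at most the Barnes and Isermann bounds of $I^*$.*

**Proof.** Let $\theta(t)=\max\{a^*i+b^*j:(i,j)\in F(t)\}$. This function is integer-valued and non-decreasing, with $\theta(0)=0$, $\theta(L)\le L^*$ and $\theta(W)\le W^*$. As in Theorem 2,

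$$\theta(t+a)-\theta(t)\ge a^*,\qquad\theta(t+b)-\theta(t)\ge b^*.\tag{5}$$

By LP duality, $I^*$ has a cover $\mu^*$ of total weight $z_P(I^*)$. Let $\mu_{rs}$ be the total $\mu^*$-weight of the squares in $[\theta(r-1),\theta(r)]\times[\theta(s-1),\theta(s)]$. A position $[p,p']\times[q,q']$ of $I$ then has the same weight as the rectangle $[\theta(p),\theta(p')]\times[\theta(q),\theta(q')]$. By (5), this rectangle contains a position of $I^*$. So $\mu$ is a cover for $I$, of total weight at most $z_P(I^*)$. The second claim follows by applying Theorem 3 to $I^*$. □

## 5. Conclusions

The dominance of the packing bound over the Barnes and Isermann bounds, including its strictness, follows from three explicit covers. The first is carried by diagonals, the second is a column weight plus a row weight, and the third is carried by nine squares. The second replaces the polyhedral decomposition in the original proof. We have not considered Nelissen's bound, which Letchford and Amaral report to be incomparable with the packing bound.
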